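# Continuous Semantic Operators and Local Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A semantic operator of a first-order logic program can be uniformly approximated by sigmoidal feedforward networks precisely when it is continuous. Absence of local variables is sufficient for continuity, but not necessary. We show that it is necessary up to equivalence. From a finite normal program $P$ over a finite language we compute a finite program $P^\flat$ without local variables, in the same language, such that the Fitting operator of $P$ is continuous if and only if it equals that of $P^\flat$. The same $P^\flat$ serves for every finite-valued logic whose disjunction is idempotent, commutative and associative. We then consider logics based on a finite distributive lattice, with a negation which interchanges truth and falsity. These give rise to exactly five classes of continuous programs. Membership is $\Pi^p_2$-complete for two of the classes, including that of Belnap's logic. It is $\Pi^0_2$-complete for the other three, including those of classical logic and Kleene's strong logic.

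**Keywords** Logic Programming, Many-Valued Logic, Continuity, Connectionist Networks.

## 1 Introduction

Hitzler, Hölldobler and Seda [HHS04] connect first-order logic programs with neural networks by identifying the space of interpretations with the Cantor set. A continuous semantic operator then becomes a continuous real function, to which Funahashi's approximation theorem [Fun89] applies. Much of their paper is therefore concerned with continuity, for the Fitting operators of many-valued logics as well as for the single-step operator $T_P$.

Building on [BS89, Sed95], they give two criteria. The first is syntactic and sufficient: the program has no *local variables*, that is, no variable occurs in the body of a clause without occurring in its head. The second is semantic and exact: the operator is *locally finite*. More programs satisfy the second criterion than the first. This suggests two questions, which do not appear to have been considered. Does the second criterion admit any more *operators*? And can one tell whether a given program satisfies it?

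For finite programs the answer to the first question is no, in every finite-valued logic with a semilattice disjunction (Theorem 3.6). Thus the uniformly approximable Fitting operators are exactly those of programs without local variables. This is not because local variables are visibly redundant in a continuous program. Continuity may rest on an induction, or on the termination of an arbitrary computation.

The answer to the second question depends on the logic. It is suggested in [HHS04, Section 4.2] that Kleene's and Belnap's logics can be treated much like classical logic. We find that the three logics have different classes of continuous programs, and that only the class for Belnap's logic is decidable. Theorems 4.2 and 4.4 give the full classification for distributive logics.

The closest earlier results are the characterizations of continuity in [Sed95] and [HHS04, Theorems 4.8 and 4.13]. These quantify over atoms and interpretations, and provide neither an equivalent program nor a decision procedure. Transformations which remove local variables are studied in [PP95, AL06], but they introduce new predicates and do not preserve the single-step operator. Equality of single-step operators of definite programs was related to subsumption by Maher [Mah88], and our decidable conditions are subsumption tests in that spirit. Our results also have an analogue in database theory, where domain independence is undecidable and yet every domain independent query can be written in a syntactically safe form [AHV95, Chapter 5].

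The paper is organized as follows. Section 2 fixes notation and records three facts about terms. In Section 3, we construct $P^\flat$ and prove the elimination theorem. In Section 4, we determine how continuity and its complexity depend on the logic. Section 5 lists some remaining questions.

## 2 Basic Notions

> *We recall Fitting operators and prepare the tools for handling terms. Undefined terminology is as in [Llo88].*

### 2.1 Programs and Logics

Throughout, the language has finitely many symbols, among them a constant and a function symbol $g$ of positive arity. A *program* is a finite set of normal clauses $A\leftarrow L_1\wedge\dots\wedge L_n$.

**2.1 Definition** A *logic* is a finite set $\mathcal T$, with distinct distinguished elements $\mathbf t$ and $\mathbf f$ and operations $\neg,\wedge,\vee$, such that $\vee$ is idempotent, commutative and associative. We write $a\le b$ if $a\vee b=b$.

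The condition on $\vee$ gives a meaning to infinite disjunctions, namely the join of the finitely many values which occur; compare [HS11, Chapter 7]. Nothing is assumed about $\neg$ and $\wedge$.

An *interpretation* maps the ground atoms to $\mathcal T$. Bodies are evaluated from left to right, and the empty body has value $\mathbf t$. The *Fitting operator* [Fit02] of $P$ is given by
$$F_P(I)(A)=\bigvee\{I(\mathtt{body}) : A\leftarrow \mathtt{body}\in\mathrm{ground}(P)\},$$
with value $\mathbf f$ if there is no such clause. In classical logic this is $T_P$.

The set of interpretations carries the product topology, with $\mathcal T$ discrete. By compactness, $F_P$ is continuous if and only if each function $I\mapsto F_P(I)(A)$ depends on only finitely many atoms. In particular, it is continuous if $P$ has no local variables.

We say that a clause $C$ *applies to* an atom $H$, not necessarily ground, if $H$ is an instance of the head of $C$. We then write $C[H]$ for the corresponding instance of $C$, in which the local variables remain uninstantiated and are renamed apart from $H$. A body atom or literal of $C[H]$ is *covered* if it contains none of these local variables, and *uncovered* otherwise. We put
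$$S(H)=\{H\}\cup\{B : B\text{ is a covered atom of }C[H]\text{ for some }C\in P\text{ applying to }H\}.$$
This set is finite, and all its variables occur in $H$.

### 2.2 Terms

We view terms and atoms as trees. A *position* is a sequence of argument numbers, and its *depth* is its length. The *height* of a term or atom is the greatest depth of its positions. For a constant $c$, the *towers* over $c$ are $c_0=c$ and $c_{k+1}=g(c_k,\dots,c_k)$.

A substitution is *$h$-spaced* if it assigns to finitely many variables ground terms whose heights exceed $h$ and differ pairwise by more than $h$. The first lemma is a form of the well-known independence of disequations [LMM88].

**2.2 Lemma** An $h$-spaced substitution $\gamma$ is injective on terms and atoms of height at most $h$.

**Proof:** Suppose that $e\ne e'$ have height at most $h$ and that $e\gamma=e'\gamma$. Extending $\gamma$ by still taller terms, we may assume that it is defined on all variables of $e$ and $e'$. At a position of least depth where $e$ and $e'$ differ, we find a variable $y$ and a term $u\ne y$ with $y\gamma=u\gamma$.

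The term $u$ is not ground, since $y\gamma$ has height greater than $h$. Let $z$ be the variable of $u$ for which $z\gamma$ is tallest. The heights of $u\gamma$ and $z\gamma$ differ by at most $h$, so $z=y$. But then $y\gamma$ is a proper subterm of $u\gamma$, a contradiction. ■

**2.3 Lemma** Let $G_1,\dots,G_k$ and $E_1,\dots,E_k$ be atoms such that $E_i$ has no variable at any position of $G_i$. Let $\gamma$ be injective on the set of all subterms of the $E_i$. If $G_i\eta=E_i\gamma$ for all $i$, then there is a substitution $\eta'$ with $G_i\eta'=E_i$ for all $i$.

**Proof:** By induction on depth, every position of $G_i$ is a position of $E_i$, and the two atoms carry the same symbol there unless $G_i$ carries a variable. If $x$ occurs at a position of $G_i$, let $x\eta'$ be the subterm of $E_i$ at that position. All candidates for $x\eta'$ have the image $x\eta$ under $\gamma$, so they coincide. ■

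The third lemma lets a tall term imitate a short one.

**2.4 Lemma** For each $N$ there is a map $\rho$ from ground terms to ground terms with the following properties.

(a) $\rho(u)=u$ if $u$ has height at most $N$.

(b) $\rho(f(u_1,\dots,u_n))$ depends only on $f$ and $\rho(u_1),\dots,\rho(u_n)$.

(c) For each $u$ there are arbitrarily tall terms $u'$ with $\rho(u')=\rho(u)$.

**Proof:** Let $\rho$ fix the constants. Let $\rho(f(u_1,\dots,u_n))$ be $f(\rho(u_1),\dots,\rho(u_n))$ if this term has height at most $N$, and the leftmost constant of this term otherwise. Then (a) and (b) hold. Moreover, $\rho(c_{k(N+1)})=c$ for each constant $c$ and each $k$. Replacing an occurrence of a constant in $u$ by such a tower gives (c). ■

## 3 Eliminating Local Variables

> *We first show that a continuous Fitting operator must coincide with an explicit operator $F_P^\sharp$. We then show that, in this case, it is the operator of a program without local variables. The logic is arbitrary throughout.*

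### 3.1 The Only Candidate

**3.1 Definition** Let $C\in P$ apply to the ground atom $A$, and let $\nu$ map the uncovered atoms of $C[A]$ to $\mathcal T$. Write $v(C,A,I,\nu)$ for the value of the body of $C[A]$ when covered atoms are evaluated by $I$ and uncovered atoms by $\nu$. Put
$$F^\sharp_P(I)(A)=\bigvee_{C,\nu}v(C,A,I,\nu),$$
with value $\mathbf f$ if no clause applies to $A$.

**3.2 Proposition** We have $F_P\le F_P^\sharp$, and $F_P$ is continuous if and only if $F_P=F_P^\sharp$. In that case, $F_P(I)(A)$ depends only on the restriction of $I$ to $S(A)$.

**Proof:** A ground instance of $C$ with head $A$ has the form $C[A]\gamma$. Its body has the value $v(C,A,I,\nu)$ with $\nu(B)=I(B\gamma)$, so $F_P\le F^\sharp_P$. Clearly $F_P^\sharp(I)(A)$ depends only on the restriction of $I$ to $S(A)$, and hence $F_P^\sharp$ is continuous.

Now suppose that $F_P$ is continuous, and fix $C,A,I$ and $\nu$. Choose a finite set $Z\supseteq S(A)$ of ground atoms such that $F_P(J)(A)$ depends only on the restriction of $J$ to $Z$. By Lemma 2.2, there is a substitution $\gamma$ for the local variables which sends the uncovered atoms of $C[A]$ to distinct ground atoms outside $Z$. Put $J(B\gamma)=\nu(B)$ for each uncovered $B$, and let $J$ agree with $I$ elsewhere. The body of $C[A]\gamma$ has the value $v(C,A,I,\nu)$ under $J$. Therefore
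$$v(C,A,I,\nu)\le F_P(J)(A)=F_P(I)(A).\qquad ■$$

### 3.2 Two Obstacles

One might try to finish by writing $F_P^\sharp$ as a program, or by substituting finitely many terms for the local variables. Neither method works in general. The following examples are in classical logic, with the constant $0$ and the unary function symbol $s$. We write $n$ for $s^n(0)$.

**3.3 Example** Let $P$ consist of the clause $p(x,z)\leftarrow q(x,y)\wedge\neg q(z,y)$. Then $F_P^\sharp(I)(p(m,n))$ is true if and only if $m\ne n$.

No finite program $Q$ has this operator. Indeed, under the empty interpretation the value of a body does not depend on how it is instantiated. If $n$ exceeds all heights in $Q$, then a clause of $Q$ which applies to $p(n,3n)$ also applies to $p(n,n)$. This is an instance of the fact that disequations cannot always be replaced by finitely many patterns [LM87].

**3.4 Example** Let $P$ consist of the clauses
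$$p(x)\leftarrow\neg e(0),\qquad p(x)\leftarrow e(y)\wedge\neg e(s(y)),\qquad p(x)\leftarrow e(x).$$
By induction, $T_P(I)(p(n))$ is true for all $I$ and $n$, so $T_P$ is continuous.

Now take finitely many instances of these clauses which have no local variables. There is a bound $K$ such that, for the head $p(n)$, they use only values of $y$ within distance $K$ of $0$ or of $n$. If $K<m<n-K$, then the interpretation $\{e(0),\dots,e(m)\}$ falsifies all their bodies with head $p(n)$.

### 3.3 The Elimination Theorem

We avoid the second obstacle by replacing whole atoms instead of variables. The first obstacle will turn out to be incompatible with continuity.

Let $d\ge1$ bound the heights of the heads in $P$. A *shape* is a term obtained from a ground term by replacing its subterms at depth $d$ by distinct variables. Up to renaming there are finitely many shapes, and every ground term is an instance of one.

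Consider each non-empty set of clauses of $P$ whose heads, renamed apart, have a common instance. Take their most general common instance, and replace its variables in all possible ways by shapes with fresh variables. Let $\mathcal H$ be the resulting finite set of atoms. It has two properties.

(H1) Variables occur in members of $\mathcal H$ only at depths greater than $d$.

(H2) If some clause applies to the ground atom $A$, then $A$ is an instance of some $H\in\mathcal H$ to which exactly the same clauses apply.

For (H2), start the construction from the set of all clauses which apply to $A$.

**3.5 Definition** The program $P^\flat$ consists of all clauses $H\leftarrow\beta$ obtained as follows. Choose $H\in\mathcal H$, a clause $C\in P$ which applies to $H$, and a map $\mu$ from the uncovered atoms of $C[H]$ to $S(H)$. Let $\beta$ be the body of $C[H]$ with each uncovered atom $B$ replaced by $\mu(B)$.

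The program $P^\flat$ is finite, has no local variables and uses no new symbols. It is computable from $P$ and the language, and does not depend on the logic.

**3.6 Theorem** For every program $P$ and every logic, $F_P$ is continuous if and only if $F_P=F_{P^\flat}$.

**Proof:** Since $F_{P^\flat}$ is continuous, one direction is immediate. Suppose that $F_P$ is continuous, and fix an interpretation $I$ and a ground atom $A$. If no clause of $P$ applies to $A$, then no clause of $P^\flat$ does, and both operators give $\mathbf f$. Otherwise, by (H2), both values are joins of non-empty sets, and we prove two inequalities.

*First, $F_P(I)(A)\le F_{P^\flat}(I)(A)$.* Write $A=H\theta$ as in (H2), so that $S(A)=S(H)\theta$. Let $J$ agree with $I$ on $S(A)$ and take the value $I(A)$ everywhere else. By Proposition 3.2, $F_P(I)(A)=F_P(J)(A)$.

Consider a ground instance $C[H]\theta\gamma$ with head $A$. Every value of $J$ is a value of $I$ on $S(H)\theta$. So for each uncovered atom $B$ of $C[H]$ we can choose $\mu(B)\in S(H)$ with $J(B\theta\gamma)=I(\mu(B)\theta)$. Let $H\leftarrow\beta$ be the clause of $P^\flat$ given by $\mu$. The body of $C[H]\theta\gamma$ then has the value $I(\beta\theta)$ under $J$, and this is at most $F_{P^\flat}(I)(A)$. Taking the join over all ground instances gives the inequality.

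*Second, $F_{P^\flat}(I)(A)\le F_P(I)(A)$.* Let $H\leftarrow\beta$ be any clause of $P^\flat$ with $A=H\theta$, and suppose that it arises from $C$ and $\mu$. We must show that $I(\beta\theta)\le F_P(I)(A)$. The difficulty is that $\theta$ may identify uncovered atoms which $\mu$ treats differently.

Let $N$ bound the heights of the atoms in $S(A)$, and take $\rho$ from Lemma 2.4. Define
$$J(q(u_1,\dots,u_n))=I(q(\rho(u_1),\dots,\rho(u_n)))$$
for all predicate symbols $q$. Then $J$ agrees with $I$ on $S(A)$, and this set contains the atoms of $\beta\theta$.

Let $h$ bound the heights of the atoms of $C[H]$, including $H$. By Lemma 2.4(c), there is an $h$-spaced substitution $\theta'$ for the variables of $H$ with $\rho(x\theta')=\rho(x\theta)$ for each of them. By Lemma 2.4(b),
$$J(B\theta'\gamma)=J(B\theta\gamma)\tag{1}$$
for every atom $B$ and every ground substitution $\gamma$ for its remaining variables. Put $A'=H\theta'$. We claim that
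$$I(\beta\theta)=J(\beta\theta')\le F_P^\sharp(J)(A')=F_P(J)(A')\le F_P(J)(A)=F_P(I)(A).$$

The first equality follows from (1) and the agreement of $I$ and $J$ on $S(A)$. The other two equalities follow from Proposition 3.2.

For the first inequality, Lemma 2.2 shows that $\theta'$ keeps the uncovered atoms of $C[H]$ distinct. Hence $\nu(B\theta')=J(\mu(B)\theta')$ is a well-defined map on the uncovered atoms of $C[A']$. It satisfies $v(C,A',J,\nu)=J(\beta\theta')$.

For the second inequality, let $D\in P$ apply to $A'$. By (H1), $H$ has no variable at a position of the head of $D$. By Lemma 2.2, $\theta'$ is injective on the subterms of $H$. So $D$ applies to $H$, by Lemma 2.3. Every ground instance of $D$ with head $A'$ therefore has the form $D[H]\theta'\gamma$. By (1), its body has the same value under $J$ as that of $D[H]\theta\gamma$, whose head is $A$. This proves the claim and the theorem. ■

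### 3.4 Approximation by Networks

Let $\iota$ be a homeomorphism from the space of interpretations onto the Cantor set. Fix a continuous, bounded, non-constant and increasing squashing function. Funahashi's theorem [Fun89] states that every continuous real function on a compact subset of $\mathbb R$ is a uniform limit of input-output functions of 3-layer feedforward networks with this squashing function.

**3.7 Corollary** For every program $P$ and every logic, the following are equivalent.

(a) The map $\iota\circ F_P\circ\iota^{-1}$ is a uniform limit of input-output functions of such networks.

(b) $F_P=F_Q$ for some program $Q$ without local variables.

(c) $F_P=F_{P^\flat}$.

**Proof:** Uniform limits of continuous functions are continuous, so Funahashi's theorem makes (a) equivalent to continuity of $F_P$. Now apply Theorem 3.6. ■

The first problem raised in [HHS04, Section 5] is to construct approximating networks whenever $T_P$ is continuous. For programs without local variables, constructions are given in [BHW05]. Applied to $P^\flat$, they cover every finite program with continuous $T_P$.

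## 4 The Role of the Logic

> *We now ask which programs have continuous operators, and how hard it is to recognize them. For distributive logics, both answers can be read off from the truth tables.*

### 4.1 Five Classes of Programs

**4.1 Definition** A logic is *distributive* if $(\mathcal T,\wedge,\vee)$ is a distributive lattice with least element $\mathbf f$ and greatest element $\mathbf t$, and if $\neg\mathbf t=\mathbf f$ and $\neg\mathbf f=\mathbf t$.

Let $j\neq\mathbf f$ be join-irreducible. We say that $j$ has a *gap* if there is an $a$ with $j\not\le a$ and $j\not\le\neg a$. We say that $j$ has a *glut* if there is an $a$ with $j\le a$ and $j\le\neg a$.

Negation is otherwise unrestricted. The idea of treating the truth of an atom and of its negation separately goes back to Dunn [Dun76].

A set of literals is *consistent* if it contains no complementary pair. A set $X$ of ground literals is *complete* if it contains $B$ or $\neg B$ for every ground atom $B$. It *supports* $A$ if it includes the body of a clause of $\mathrm{ground}(P)$ with head $A$. Supersets of supporting sets are supporting.

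Write $\mathrm{cov}(C,A)$ for the set of covered body literals of $C[A]$. Each of the following conditions on $P$ is required to hold for every ground atom $A$ and every clause $C\in P$ which applies to $A$.

- $(\mathrm C_{\rm both})$ The set $\mathrm{cov}(C,A)$ supports $A$.
- $(\mathrm C_{\rm gap})$ If the body of $C[A]$ is consistent, then $\mathrm{cov}(C,A)$ supports $A$.
- $(\mathrm C_{\rm glut})$ Every complete set including $\mathrm{cov}(C,A)$ supports $A$.
- $(\mathrm C_{\rm none})$ If the body of $C[A]$ is consistent, then every complete and consistent set including $\mathrm{cov}(C,A)$ supports $A$.

The first condition implies the second and the third, and each of these implies the fourth.

**4.2 Theorem** In a distributive logic, $F_P$ is continuous if and only if $P$ satisfies the condition in the appropriate row below. The five resulting classes of programs are distinct.

| Row | Join-irreducibles of the logic | Condition | Example |
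|---|---|---|---|
| 1 | one of them has both a gap and a glut | $(\mathrm C_{\rm both})$ | Belnap's logic |
| 2 | gaps occur, gluts do not | $(\mathrm C_{\rm gap})$ | $\mathbf f<\mathbf u<\mathbf t$ with $\neg\mathbf u=\mathbf f$ (Gödel) |
| 3 | gaps and gluts occur, but never at the same element | $(\mathrm C_{\rm gap})$ and $(\mathrm C_{\rm glut})$ | $\mathbf f<\mathbf u<\mathbf t$ with $\neg\mathbf u=\mathbf u$ (Kleene) |
| 4 | gluts occur, gaps do not | $(\mathrm C_{\rm glut})$ | $\mathbf f<\mathbf u<\mathbf t$ with $\neg\mathbf u=\mathbf t$ |
| 5 | neither occurs | $(\mathrm C_{\rm none})$ | classical logic |

**Proof:** Every truth value is the join of the join-irreducibles below it. So, by Proposition 3.2, $F_P$ is continuous if and only if every join-irreducible $j$ satisfies
$$j\le F_P^\sharp(I)(A)\ \Longrightarrow\ j\le F_P(I)(A)\qquad\text{for all }I\text{ and }A.\tag{2}$$

Fix $j$, and let $X_I$ be the set of ground literals $L$ with $j\le I(L)$. The values $\mathbf t$ and $\mathbf f$ allow $X_I$ to contain exactly one of $B$ and $\neg B$, either one. It can contain neither precisely when $j$ has a gap, and both precisely when $j$ has a glut. Thus, as $I$ varies, $X_I$ ranges over

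- all sets of ground literals, if $j$ has a gap and a glut;
- the consistent sets, if $j$ has only a gap;
- the complete sets, if $j$ has only a glut;
- the complete and consistent sets, if $j$ has neither.

By distributivity, $j$ lies below a join only if it lies below one of the joined elements. Hence $j\le F_P(I)(A)$ if and only if $X_I$ supports $A$.

Similarly, $j\le F_P^\sharp(I)(A)$ if and only if, for some $C$, we have $\mathrm{cov}(C,A)\subseteq X_I$ and some $\nu$ gives all uncovered literals of $C[A]$ values at least $j$. If $j$ has a glut, such a $\nu$ always exists. If $j$ has no glut, it exists exactly when the uncovered literals are consistent. In the latter case $X_I$ is consistent too, so this amounts to consistency of the whole body.

It follows that, in the four cases listed, (2) is equivalent to $(\mathrm C_{\rm both})$, $(\mathrm C_{\rm gap})$, $(\mathrm C_{\rm glut})$ and $(\mathrm C_{\rm none})$, respectively. Taking the conjunction over all $j$, and using the implications between the conditions, gives the table.

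To separate the classes, consider
$$\begin{aligned}
P_1&=\{p\leftarrow q(y)\wedge\neg q(y)\},\\
P_2&=\{p\leftarrow q(y),\ \ p\leftarrow\neg q(y)\},\\
P_3&=P_1\cup\{p\leftarrow r,\ \ p\leftarrow\neg r\}.
\end{aligned}$$
The program $P_1$ satisfies $(\mathrm C_{\rm gap})$ but not $(\mathrm C_{\rm glut})$, and the reverse holds for $P_2$. The program $P_3$ satisfies both of these, but not $(\mathrm C_{\rm both})$. Together with the implications between the conditions, these examples distinguish any two rows. ■

In Kleene's logic, $\mathbf t$ has a gap and $\mathbf u$ has a glut. In Belnap's logic, each of the two intermediate values has both.

**4.3 Corollary** Continuity of $F_P$ in Belnap's logic implies continuity in every distributive logic. Continuity in any distributive logic implies continuity of $T_P$. For definite programs, all distributive logics agree.

**Proof:** Only the last statement needs an argument. Let $P$ be definite and satisfy $(\mathrm C_{\rm none})$. Extend $\mathrm{cov}(C,A)$ by the negations of all ground atoms outside it. The resulting set supports $A$. Since bodies are positive, $\mathrm{cov}(C,A)$ itself supports $A$, and so $(\mathrm C_{\rm both})$ holds. ■

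### 4.2 Deciding Continuity

Fix a logic. Its *continuity problem* is to decide, given $P$, whether $F_P$ is continuous. The language consists of the symbols of $P$ together with $0$ and $s$.

We use three standard facts.

- Validity of $\forall\bar x\,\exists\bar y\,\varphi$, with $\varphi$ a propositional formula in 3-CNF, is $\Pi^p_2$-complete [Wra76].
- Given an index of a recursively enumerable set $W$, it is $\Pi^0_2$-complete to decide whether $W=\mathbb N$ [Rog67].
- From such an index one can compute a definite program over $0$ and $s$ whose least model contains $w(n)$ exactly when $n\in W$, where $w$ is a fixed predicate symbol [Llo88, §9].

**4.4 Theorem** The continuity problem of a distributive logic is $\Pi^p_2$-complete in rows 1 and 2 of Theorem 4.2, and $\Pi^0_2$-complete in rows 3, 4 and 5. The lower bounds hold with $0$ and $s$ as the only constant and function symbols.

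**Proof:** We establish the four bounds in turn.

*Membership in $\Pi^0_2$.* Let $F^n_P(I)(A)$ be the join of the body values of the first $n$ ground clauses with head $A$, in some effective enumeration. The sets
$$\{I:F^n_P(I)(A)=F^\sharp_P(I)(A)\}$$
are open and increase with $n$. Since $\mathcal T$ is finite, their union is the set of those $I$ with $F_P(I)(A)=F_P^\sharp(I)(A)$. By compactness and Proposition 3.2, $F_P$ is continuous if and only if for every $A$ there is an $n$ such that this set contains all interpretations. For given $A$ and $n$, this is a finite truth-table test.

*Hardness for $\Pi^0_2$ in rows 3, 4 and 5.* Let $R$ be a definite program for $W$. Choose predicate symbols $p,q,b$ and a variable $x$ which do not occur in $R$. Let $P$ consist of
$$p(x)\leftarrow w(x),\qquad p(x)\leftarrow q(y),$$
together with the clause $p(x)\leftarrow B_1\wedge\dots\wedge B_k\wedge\neg B$ for each clause $B\leftarrow B_1\wedge\dots\wedge B_k$ of $R$.

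A complete and consistent set fails to support $p(n)$ exactly when it describes a model of $R$ in which $w(n)$ and all $q$-atoms are false. Such a set exists if and only if $n\notin W$.

Every complete set includes a complete and consistent one. So if $W=\mathbb N$, then every complete set supports every $p(n)$, and $(\mathrm C_{\rm glut})$ and $(\mathrm C_{\rm none})$ both hold. If $n\notin W$, then both conditions fail at $p(n)$ for the clause $p(x)\leftarrow q(y)$, whose body is consistent and has no covered literal. This settles rows 4 and 5.

For row 3, add $b\wedge\neg b$ to every body of $P$. No body is now consistent, so $(\mathrm C_{\rm gap})$ holds vacuously. Every set $\mathrm{cov}(C,A)$ contains $b$ and $\neg b$. The preceding argument, applied to complete sets containing these two literals, shows that $(\mathrm C_{\rm glut})$ holds if and only if $W=\mathbb N$.

*Hardness for $\Pi^p_2$ in rows 1 and 2.* Let $\forall x_1\dots x_m\exists\bar y\,\varphi$ be given, and let $\bar z_i$ be the triple of variables in the $i$-th disjunction of $\varphi$. Represent the Boolean values by $0$ and $s(0)$. Let $\tau$ be the conjunction of all ground atoms $r_i(\bar a,0)$ such that the Boolean triple $\bar a$ satisfies the $i$-th disjunction. With a new variable $z$, form the clause
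$$p(x_1,\dots,x_m)\leftarrow\tau\wedge\bigwedge_i r_i(\bar z_i,z).$$
Add the $m$ facts $p(x_1,\dots,s(s(x_k)),\dots,x_m)$, for $1\le k\le m$.

This program is definite, so $(\mathrm C_{\rm both})$ and $(\mathrm C_{\rm gap})$ coincide for it. A $p$-atom with a non-Boolean argument is supported by every set, because of the facts. To a $p$-atom with Boolean arguments only the displayed clause applies, and its covered part is $\tau$. This supports the atom exactly when the given values of $x_1,\dots,x_m$ extend to a satisfying assignment of $\varphi$. Hence the operator is continuous if and only if the quantified formula is valid.

*Membership in $\Pi^p_2$ in rows 1 and 2.* Represent terms as directed acyclic graphs. Given $C$ and $A$, consistency of the body of $C[A]$ can be checked in polynomial time. Whether $\mathrm{cov}(C,A)$ supports $A$ can be checked in NP: guess a clause, guess a member of $\mathrm{cov}(C,A)$ for each of its body literals, and match. It therefore suffices to show that, if $(\mathrm C_{\rm both})$ or $(\mathrm C_{\rm gap})$ fails, then it fails at an atom with polynomially many distinct subterms.

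Suppose that it fails for $C$ and $A=H\theta$, where $H$ is the head of $C$. Let $\Pi$ be the set of positions occurring in atoms of $P$. Let $\Sigma$ be the set of terms which occur, at a position in $\Pi$, in $A$ or in a covered atom of $C[A]$. Both sets have polynomial size, and $\Sigma$ contains $x\theta$ for each variable $x$ of $H$.

For a ground term $u$, define $\hat u$ recursively. If $u=f(u_1,\dots,u_n)$ belongs to $\Sigma$, where $n=0$ is allowed, put $\hat u=f(\hat u_1,\dots,\hat u_n)$. Otherwise let $\hat u$ be a new variable $z_u$. The substitution $\kappa:z_u\mapsto u$ satisfies $\hat u\kappa=u$.

Obtain $\hat A$ from $H$ by substituting $\widehat{x\theta}$ for each $x$. Then $C[\hat A]\kappa=C[A]$, and the atoms of $C[\hat A]$ have polynomially many distinct subterms. Neither $\hat A$ nor a covered atom of $C[\hat A]$ has a variable at a position in $\Pi$. Indeed, a variable $z_u$ at such a position would force $u\in\Sigma$.

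Let $h$ be the greatest height of an atom of $C[\hat A]$. Let $\gamma$ be an $h$-spaced substitution of towers for the variables of $\hat A$, with heights polynomial in the size of $P$. Then $A'=\hat A\gamma$ has polynomially many distinct subterms. We check that the condition also fails at $A'$.

Suppose that $\mathrm{cov}(C,A')$ supports $A'$ by means of a clause $D$. By Lemmas 2.2 and 2.3, some instance of $D$ has head $\hat A$ and has its body among the covered literals of $C[\hat A]$. Applying $\kappa$ shows that $\mathrm{cov}(C,A)$ supports $A$, a contradiction.

Finally, a complementary pair in the body of $C[A']$ would give one in the body of $C[\hat A]$, by Lemma 2.2, and hence one in the body of $C[A]$. So the body of $C[A']$ is consistent whenever that of $C[A]$ is. ■

By Corollary 4.3 and the third part of the proof, continuity for definite programs is $\Pi^p_2$-complete in every distributive logic. The undecidability is therefore due to negation.

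## 5 Conclusions and Further Work

For finite programs, the semantic criterion for continuity in [HHS04] admits the same Fitting operators as the syntactic one. In classical logic and in Kleene's logic, the programs with continuous operators are not even recursively enumerable, by Theorem 4.4. Their operators nevertheless have an effective syntax, namely programs without local variables, and the translation $P\mapsto P^\flat$ is correct whenever any such translation exists.

Several questions remain. We have made no attempt to keep $P^\flat$ small, and it would be useful to know whether a superpolynomial increase in size is ever unavoidable. Theorem 3.6 covers logics outside the scope of Section 4, such as Kleene's weak logic and logics on non-distributive lattices. We do not know whether every such logic has a continuity problem which is either decidable or $\Pi^0_2$-complete. Finally, one may ask whether the elimination theorem extends to clause bodies with alternating quantifiers. Lemma 2.4 remains available there, but Proposition 3.2 would have to be replaced.
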